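# THE LENGTH OF TRADE-OFF PATHS IN NETWORKS WITH MULTIPLE SINKS, WITH AN APPLICATION TO LEASE INVESTMENT PROGRAMS

Claude

*Autonomous unpublished manuscript*

To trade off two objectives in a capacitated network with $n$ sinks, the multiplier search of Federgruen and Groenevelt passes between integer optima by shifting one unit at a time. We ask how many such exchanges can occur, at multipliers strictly between 0 and 1, relative to the distance $D$ between the first and last solutions. Under their ordinal concavity conditions the number is at most $(n-1)D$. As capacities are scaled up, separable concave objectives approach this bound in every network whose feasible supplies do not decompose. If instead every convex combination of the two objectives is M-concave, the best possible factor over all networks is exactly $2^{n-2}$.

---

Federgruen and Groenevelt (1986) study integer supplies to the sinks of a capacitated network. Their Multiplier Search Algorithm (MSA) traces the optima of $(1-\lambda)r+\lambda q$, for two objectives $r$ and $q$, as $\lambda$ rises from 0 to 1. Each step moves one unit from one sink to another. They give no bound on the number of steps. In their oil and gas example the algorithm makes 15 exchanges at multipliers below 1, although 12 would lead from the first of these solutions to the last. How large can this detour be?

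We determine the worst case for two classes of objectives. Let $n$ be the number of sinks and $D$ the least number of exchanges joining the first and last solutions. Under the ordinal concavity conditions of Federgruen and Groenevelt, there are at most $(n-1)D$ exchanges. This leads to an exact asymptotic formula for the worst case of each inseparable network (defined in Section 2) as its capacities are scaled up.

The MSA also remains valid when all the combined objectives are M-concave, the fixed-total form of the gross substitutes property. We show that the number of exchanges is then at most $2^{n-2}D$, and that this constant cannot be lowered. The two classes both contain the separable concave functions, yet their worst cases differ exponentially. Both lower bounds use large capacities.

For separable objectives, the standard approach makes every unit of every sink an element of a matroid. With $N$ elements and rank $k$, Dey (1998) gives $O(Nk^{1/3})$ breakpoints, which is tight for general matroids (Eppstein 1998). For a single budget constraint, Cao, Qi and Wang (2026) report a recent improvement by Gu to $O_\delta(Nk^\delta)$ for every $\delta>0$. These bounds grow faster than linearly when capacities are scaled. Alt et al. (1997) obtain a linear bound for the related $k$-set problem when the points lie on a fixed number of convex curves.

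For a gross substitutes set function on $n$ items traded against an *additive* one, Dütting et al. (2021) bound the number of breakpoints by $n(n+1)/2$. Feldman and Yashin (2025) allow an additional symmetric term. Klimm, Lippke and Warode (2026) show that a continuous quadratic solution path over a polymatroid can have exponentially many bends, a quantity distinct from its length. We know of no earlier determination of either factor above.

Two of our tools are borrowed. The path decomposition in Theorem 1 is a relative of the crossing argument of Lovász (1971) and of the chains used by Dey. Lemma 2 adapts the refinement step in the halving line constructions of Tóth (2001) and Nivasch (2008), and the same idea guides Theorem 4.

Section 1 sets up the problem. Sections 2 and 3 treat ordinally concave and M-concave objectives, respectively. Section 4 returns to the lease model.

## 1. Model and Preliminaries

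Consider a network with integer capacities and sinks $T=\{1,\dots,n\}$, $n\ge2$. Let $v(A)$ be the maximum flow into $A\subseteq T$, let $z(A)=\sum_{j\in A}z_j$, and let $e^j$ be the $j$th unit vector. The function $v$ is the rank function of a polymatroid, and $z\in\mathbf N^T$ is a feasible supply vector if and only if $z(A)\le v(A)$ for all $A$ (Megiddo 1974). Theorems 1–3 use only this polymatroid structure.

A *base* is a feasible $z$ with $z(T)=v(T)$. The distance between two bases is $d(x,y)=\frac12\sum_j|x_j-y_j|$. They can be joined through bases by $d(x,y)$ unit exchanges. Each ordering of $T$ has a *greedy base*, which satisfies $z(A)=v(A)$ for all initial segments $A$.

Given objectives $r$ and $q$, put $s_\lambda=(1-\lambda)r+\lambda q$ and consider

$$Q(\lambda):\quad\text{maximize } s_\lambda(z)\text{ over all bases } z.$$

For nondecreasing objectives, the restriction to bases loses nothing.

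A *run* is a sequence of bases $z^0,\dots,z^K$ with multipliers $0<\lambda_1\le\dots\le\lambda_K<1$ such that, for every $k$,

(i) $z^k=z^{k-1}-e^{i_k}+e^{j_k}$ for two different sinks $i_k,j_k$;

(ii) $z^{k-1}$ and $z^k$ both solve $Q(\lambda_k)$;

(iii) $q(z^k)>q(z^{k-1})$.

It follows that $r(z^k)<r(z^{k-1})$. We write $D=d(z^0,z^K)$. The exchanges of the MSA at multipliers in $(0,1)$ form a run, however ties are broken. Exchanges at $\lambda=0$ or $\lambda=1$ only resolve ties in a single objective, and we do not count them.

Call $\lambda\in(0,1)$ a *simple breakpoint* if $Q(\lambda)$ has exactly two solutions, these are at distance one, and their $q$-values differ. The MSA makes an exchange at every simple breakpoint. Our constructions count only these, so they also bound from below the output of any method that lists the optimal solutions.

## 2. Ordinally Concave Objectives

Among the conditions that Federgruen and Groenevelt impose on an objective $f$ on $\mathbf N^T$, we need two. For $y\ge x$ with $y_i=x_i$:

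(R2) if $f(x+e^i)\ge f(x+e^j)$, then $f(y+e^i)\ge f(y+e^j)$;

(R2′) if $f(x+e^i)>f(x+e^j)$, then $f(y+e^i)>f(y+e^j)$.

Nondecreasing separable concave functions satisfy these and all their other conditions.

### An Upper Bound

A *unit* is a pair $(i,a)$ with $i\in T$ and $a\ge1$. The vector $z$ *holds* this unit if $a\le z_i$. For $i\ne j$, write $(i,a)\succ_f(j,b)$ if $f(x^0+e^i)>f(x^0+e^j)$, where $x^0=(a-1)e^i+(b-1)e^j$.

**Lemma 1.** *Let $f$ satisfy (R2) and (R2′).*

(a) *If $x_i=a-1$ and $x_j=b-1$, then $(i,a)\succ_f(j,b)$ if and only if $f(x+e^i)>f(x+e^j)$.*

(b) *If $(i,a)\succ_f(j,b)$ and $b'\ge b$, then $(i,a)\succ_f(j,b')$.*

**Proof.** Part (b) and the "only if" half of (a) follow from (R2′). If $(i,a)\succ_f(j,b)$ fails, then $f(x^0+e^j)\ge f(x^0+e^i)$, and (R2) carries this inequality to $x$. ∎

**Theorem 1.** *Let $r$ and $q$ satisfy (R2) and (R2′). In any run, each sink receives at most $D$ units, and $K\le(n-1)D$.*

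**Proof.** Form a directed multigraph on the units, with one arc for each exchange, from the unit released to the unit acquired. By Lemma 1(a), an arc $u\to w$ satisfies $u\succ_r w$ and $w\succ_q u$.

We claim that no directed walk visits the same sink twice. Otherwise take a shortest walk $(i_0,a_0),\dots,(i_m,a_m)$ with $m\ge1$ and $i_0=i_m=i$. Then $m\ge2$, and $i_1,\dots,i_m$ are distinct. Choose $x$ with $x_{i_l}=a_l-1$ for $l=1,\dots,m$. By Lemma 1(a), $r(x+e^{i_l})$ is strictly decreasing in $l$ and $q(x+e^{i_l})$ is strictly increasing. With $w=(i_1,a_1)$, this and the first arc give

$$w\succ_r(i,a_m),\qquad (i,a_m)\succ_q w,\qquad (i,a_0)\succ_r w,\qquad w\succ_q(i,a_0).$$

If $a_0\ge a_m$, Lemma 1(b) makes the first relation contradict the third. If $a_0<a_m$, it makes the fourth contradict the second. This proves the claim.

In particular, the graph is acyclic. Outdegree minus indegree is $+1$ at the $D$ units held by $z^0$ but not by $z^K$. It is $-1$ at the $D$ units held by $z^K$ but not by $z^0$, and zero elsewhere. The arcs therefore split into $D$ paths. Each path enters a given sink at most once and has at most $n-1$ arcs. ∎

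An iteration of the MSA needs $n$ labeling passes and $O(n^2)$ evaluations of $r$ and $q$. In a connected network with arc set $E$, and with evaluations at unit cost, a run thus takes $O(n^2(D+1)|E|)$ time.

### The Worst Case of a Given Network

Define

$$\kappa(A)=v(A)+v(T\setminus A)-v(T),\qquad \Delta=\max_A\kappa(A).$$

For bases $x,y$ we have $d(x,y)=\max_A\,[y(A)-x(A)]\le\Delta$, and two suitable greedy bases attain equality. Call the network *inseparable* if $\kappa(A)>0$ for all $A\ne\varnothing,T$. If $\kappa(A)=0$, the supplies to $A$ and to $T\setminus A$ are constrained independently.

**Theorem 2.** *Fix an inseparable network and multiply its capacities by a positive integer $c$. Let $K^*(c)$ be the greatest length of a run over all objectives satisfying (R2) and (R2′). Then*

$$\lim_{c\to\infty}K^*(c)/c=(n-1)\Delta.$$

*The limit is the same if we allow only nondecreasing separable concave objectives and count only simple breakpoints.*

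The proof routes almost every unit that moves through all $n$ sinks. It uses the following device.

A *line system* $(U,k)$ is a finite family of affine functions of $\lambda$, of which the $k$ largest are selected. A *swap* from $f$ to $g$ is a crossing of two lines at some $\lambda\in(0,1)$ such that $g$ has the larger slope, no other line passes through the crossing, and exactly $k-1$ lines lie above it. Swaps persist under small changes of the intercepts.

**Lemma 2.** *Let $(U,k)$ be a line system with $\nu$ marked swaps and with weights $\delta_f>0$, $f\in U$. Let $H>\nu$ be an integer. After an arbitrarily small change of intercepts, the following holds for all small $\eta>0$. Replace every $f$ by the copies $f_i=f+\eta\delta_f i$, $1\le i\le H$, and replace $k$ by $Hk$. For each marked swap, from $f$ to $g$, one can add a line*

$$h=\frac{\delta_g f+\delta_f g}{\delta_f+\delta_g}+\eta\theta, \tag{1}$$

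*with $\theta$ a constant independent of $\eta$, so that:*

(a) *each unmarked swap yields at least $H-\nu$ swaps between copies of its two lines;*

(b) *each marked swap yields at least $H-\nu$ swaps from copies of $f$ to $h$, and as many from $h$ to copies of $g$.*

**Proof.** Let $h^0$ be the first term in (1). Any other swap omits one of $f$ and $g$. Shifting the omitted line moves $h^0$ without moving that swap. After a generic change of intercepts, therefore, no $h^0$ passes through any of the original swaps except its own.

Fix a swap from $f$ to $g$, and let $\rho\le\nu$ be the number of lines $h^0$ strictly above it. For small $\eta$, in a neighborhood of the swap, $H(k-1)+\rho$ lines lie above the cluster formed by the copies of $f$ and $g$ and, if the swap is marked, its own line $h$. All other lines lie below. A crossing of two cluster lines is thus a swap if no third line meets it and exactly $H-\rho-1$ cluster lines lie above it.

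For $\rho<i\le H$, put $i'=H+\rho+1-i$. If the swap is unmarked, the crossing of $f_i$ and $g_{i'}$ has $(H-i)+(H-i')=H-\rho-1$ cluster lines above it. This proves (a).

If the swap is marked, choose $\theta$ so that $\theta/\delta_f+\theta/\delta_g=H+\rho+\frac32$, and put

$$\tau=\frac{g-f}{\eta(\delta_f+\delta_g)}+\frac{\theta}{\delta_f}.$$

This is an increasing affine function of $\lambda$, and

$$f_i-h=\eta\delta_f(i-\tau),\qquad g_{i'}-h=\eta\delta_g\left(\tau-i-\tfrac12\right).$$

Hence $h$ meets $f_i$ at $\tau=i$ and meets $g_{i'}$ at $\tau=i+\frac12$. At both points, the cluster lines above $h$ are the $f_l$ with $l>i$ and the $g_l$ with $l>i'$, and no third line is tied. All these crossings lie within $O(\eta)$ of the original swap, which proves (b). ∎

**Proof of Theorem 2.** Theorem 1 gives $K^*(c)\le(n-1)c\Delta$. For the lower bound, fix $\varepsilon\in(0,1)$ and a positive integer $M$.

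*Step 1: a path with spare capacity.* Take bases $x,y$ of $v$ at distance $\Delta$, and let $\bar z$ be the sum of the greedy bases of all $n!$ orderings. By inseparability, $\bar z(A)\le n!\,v(A)-1$ for $A\neq\varnothing,T$. Put $c_0=M+2n!$ and $m=M\Delta$.

Move $M$ copies of $x$ to $y$ along a shortest exchange path, one copy at a time, and add $2\bar z$. This gives bases $p^0,\dots,p^m$ of $c_0v$ with

$$p^t=p^{t-1}-e^{a_t}+e^{b_t},\qquad p^t(A)\le c_0v(A)-2\quad(A\ne\varnothing,T). \tag{2}$$

No sink both gives and receives. So there is a partition $T=T^-\cup T^+$ with all $a_t\in T^-$ and all $b_t\in T^+$.

*Step 2: the initial lines.* Let $\mu_t=t/(m+1)$ for $t=1,\dots,m$. For each $t$ choose distinct slopes $\sigma_{tj}$, close to $-1$ for $j\in T^-$ and close to $+1$ for $j\in T^+$. Give $a_t$ the smallest slope and $b_t$ the largest. Put $\ell_{tj}(\lambda)=\sigma_{tj}(\lambda-\mu_t)$. If the slopes are close enough to $\pm1$, then for each $j$ the lines $\ell_{1j},\dots,\ell_{mj}$ are disjoint on $[0,1]$.

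Start with the $2m$ lines $\ell_{ta_t},\ell_{tb_t}$ and with $k=m$. The two lines with index $t$ swap at $\mu_t$. Every line constructed below has a label $(t,j)$, has slope $\sigma_{tj}$, and can be kept arbitrarily close to $\ell_{tj}$.

*Step 3: inserting the other sinks.* Apply Lemma 2 in $n-2$ rounds. In each round, for each $t$, pick a sink $l$ not yet used with index $t$. Its slope $\sigma_{tl}$ lies between those of two used sinks $i,j$ that are consecutive in slope order. Mark the swaps from label $(t,i)$ to label $(t,j)$. Give every line with index $t$ the weight $|\text{slope}-\sigma_{tl}|$. The lines added by (1) then have slope $\sigma_{tl}$ and lie close to $\ell_{tl}$. Label them $(t,l)$, and let copies inherit their labels.

In each round take $H>\max(n\nu,\nu/\varepsilon)$. Let $N'$ be the product of these factors. For large $c$, make a last round with no marked swaps and $H=\lfloor c/(c_0N')\rfloor$, and put $N=N'H$.

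The final system has $k=mN$. For each $t$ and each of the $n-1$ consecutive pairs of sinks, it has at least $(1-\varepsilon)^{n-2}N$ swaps, all close to the point $(\mu_t,0)$. Each initial line has $N$ copies. The lines added in any one round have at most $N\nu/H\le N/n$ final copies in total, with $\nu$ and $H$ taken from that round. So there are at most $N$ further lines.

*Step 4: the objectives.* Define

$$o=N\Big(p^0-\sum_t e^{a_t}\Big)+(c-c_0N)x.$$

Then $o\ge0$ and $o(T)+mN=cv(T)$. Let $C$ exceed the absolute value of every line on $[0,1]$. The successive marginal returns of sink $j$ are to be:

- the constant $2C$, repeated $o_j$ times;
- its own lines in decreasing order, each increased by $C$;
- zero thereafter.

Lines with the same label are parallel, and lines of sink $j$ with different indices $t$ are disjoint on $[0,1]$. Their order is therefore independent of $\lambda$. This defines $s_\lambda$ with $r$ and $q$ nondecreasing, separable and concave.

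Maximize $s_\lambda$ subject only to $z\in\mathbf N^T$ and $z(T)=cv(T)$. At each of our swaps there are exactly two solutions, each equal to $o$ plus the numbers of selected lines at the sinks. At a swap with index $t$, the copies of $\ell_{sa_s}$ with $s<t$ and of $\ell_{sb_s}$ with $s>t$ are not selected. By (2), both solutions therefore satisfy, for $A\ne\varnothing,T$,

$$z(A)\le N\big(p^{t-1}(A)+1\big)+N+(c-c_0N)v(A)\le cv(A).$$

They are feasible in the network, so the swap is a simple breakpoint. Distinct swaps occur at distinct multipliers. There are thus at least $(1-\varepsilon)^{n-2}(n-1)mN$ simple breakpoints, and $mN/c\to M\Delta/(M+2n!)$. Let $M\to\infty$ and $\varepsilon\to0$. ∎

For example, let $n$ be even, give each sink capacity $c$, and let the total supply be $cn/2$. Linear objectives in general position produce $O(cn^{4/3})$ exchanges, by Dey's bound. As $c\to\infty$, concave objectives produce $(1-o(1))\,cn(n-1)/2$.

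## 3. M-Concave Objectives

A function $f$ on the bases is *M-concave* if, for any bases $x,y$ and any $i$ with $x_i>y_i$, there is a $j$ with $x_j<y_j$ such that

$$f(x)+f(y)\le f(x-e^i+e^j)+f(y+e^i-e^j).$$

Here $f=-\infty$ off the bases. In this section $s_\lambda$ is assumed to be M-concave for every $\lambda\in[0,1]$. This holds, for instance, when $r$ and $q$ assign concave returns to the flows on all arcs of a tree network. Local optima of M-concave functions are global, so the MSA remains valid.

We use the following facts from Murota (2003, Chapters 6, 8 and 9). We write $p$ also for the linear function $p\cdot z$.

**(M1)** A function finite on the bases is M-concave if and only if, for all bases $w+e^i+e^j$ and $w+e^k+e^l$ with $\{i,j\}\cap\{k,l\}=\varnothing$,

$$\begin{aligned}f(w+e^i+e^j)+f(w+e^k+e^l)\le\max\{&f(w+e^i+e^k)+f(w+e^j+e^l),\\ &f(w+e^i+e^l)+f(w+e^j+e^k)\}.\end{aligned}\tag{3}$$

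**(M2)** The function $f$ is M-concave if and only if, for every $p\in\mathbf R^T$, the maximizers of $f+p$ are the bases of an integral polymatroid.

**(M3)** If $f$ and $g$ are M-concave and $z$ maximizes $f+g$, then for some $p$ the point $z$ maximizes both $f+p$ and $g-p$.

**(M4)** Let $f,g$ be M-concave, with concave envelopes $\bar f,\bar g$. Each $\xi$ in the base polytope is a convex combination $\sum\theta_z z$ of bases with $\|z-\xi\|_\infty<1$ such that $\bar f(\xi)=\sum\theta_zf(z)$ and $\bar g(\xi)=\sum\theta_zg(z)$.

**(M5)** Call a function M$^\natural$-concave if it becomes M-concave when a slack variable is appended to fix the total. A sum of concave functions of nested partial sums is M$^\natural$-concave. Both kinds of concavity survive adding a separable concave function, restricting to a box, replacing a variable by a sum of new variables, and sup-convolution.

### An Upper Bound

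The next lemma is a form of the gross substitutes property.

**Lemma 3.** *Let $f$ be M-concave, $p\in\mathbf R^T$, and $A=\{j:p_j\ge\pi\}$ for some $\pi$. If $\theta<\theta'$, $x$ maximizes $f+\theta p$, and $y$ maximizes $f+\theta'p$, then $x(A)\le y(A)$.*

**Proof.** Let $S(\theta)$ be the set of maximizers of $f+\theta p$. Just to the right of $\theta$, the maximizers are the members of $S(\theta)$ that maximize $p$. By (M2) and the greedy algorithm, each of these maximizes $z(A)$ over $S(\theta)$. Likewise, the maximizers just to the left of $\theta$ minimize $z(A)$ over $S(\theta)$. Since $S(\theta)$ changes at only finitely many values of $\theta$, the lemma follows. ∎

**Theorem 3.** *If $s_\lambda$ is M-concave for all $\lambda\in[0,1]$, then every run satisfies*

$$K\le\sum_{A\subseteq T}\big[z^K(A)-z^0(A)\big]^+\le2^{n-2}D.$$

**Proof.** Fix $k$ and put $\mu=\lambda_k$. Apply (M3) to $(1-\mu)r$ and $\mu q$. After rescaling, it gives a vector $p$ such that $z^k$ maximizes both $r+\mu p$ and $q-(1-\mu)p$. Their combination with weights $1-\mu$ and $\mu$ is $s_\mu$, so every solution of $Q(\mu)$ maximizes both. Every such solution therefore maximizes, for all $\lambda\in[0,1]$,

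$$(1-\lambda)(r+\mu p)+\lambda\big(q-(1-\mu)p\big)=s_\lambda+(\mu-\lambda)p. \tag{4}$$

Also, every exchange $l$ with $\lambda_l=\mu$ satisfies

$$(1-\mu)(p_{j_l}-p_{i_l})=q(z^l)-q(z^{l-1})>0.$$

Let $A=\{j:p_j\ge p_{j_k}\}$. Exchange $k$ increases $z(A)$, and no exchange at multiplier $\mu$ decreases it. By (4) and Lemma 3, solutions of $Q(\lambda)$ have $z(A)\ge z^k(A)$ when $\lambda>\mu$, and $z(A)\le z^{k-1}(A)$ when $\lambda<\mu$. Consequently

$$z^l(A)<z^k(A)\le z^m(A)\qquad\text{whenever } l<k\le m.$$

Thus $k$ is the first index at which the supply to $A$ reaches the value $z^k(A)$, and the pair $(A,z^k(A))$ determines $k$. Since $z^0(A)<z^k(A)\le z^K(A)$, the first inequality follows.

For the second, write $z^K-z^0$ as a sum of $D$ vectors $e^j-e^i$. Each is positive on exactly $2^{n-2}$ sets $A$. ∎

### A Matching Construction

A *star* with supply $B$ and capacities $u$ is the network whose bases are the $z\in\mathbf N^T$ with $z\le u$ and $z(T)=B$. Every run in it has $D\le B$.

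**Theorem 4.** *For every $n\ge2$ and $\varepsilon>0$, there are a star with $n$ sinks and some supply $B\ge1$, and objectives $r,q$ with $s_\lambda$ M-concave for all $\lambda\in[0,1]$, that have at least $(2^{n-2}-\varepsilon)B$ simple breakpoints.*

We add one sink at a time. Each unit that enters or leaves the previous sink is made to pass through the new one, which nearly doubles the count.

Consider instances with $u_n=1$. Call a simple breakpoint *clean* if its two solutions are $X$ and $X-e^a+e^n$ for some $a<n$, and if $r$ and $q$ agree with separable functions on the bases $z$ with $\|z-X\|_\infty\le2$.

**Lemma 4.** *Suppose an instance of the kind in Theorem 4 has $n$ sinks, $u_n=1$, supply $B$, and $m\ge1$ clean breakpoints. There is a constant $C$ such that, for all large integers $H$, some instance of the same kind has $n+1$ sinks, $u_{n+1}=1$, supply $HB$, and at least $2(H-2C)m$ clean breakpoints.*

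**Proof.** Index the clean breakpoints by $\sigma=1,\dots,m$, with multipliers $\lambda_\sigma$ and pairs $(X^\sigma,a_\sigma)$. These pairs are distinct. We drop the index $\sigma$ when it is clear, and identify $X$ with its first $n-1$ coordinates, whose sum is $B$. Partition $\{1,\dots,N\}$, where $N=2^{m+1}-2$, into consecutive blocks $I_\sigma$ of size $2^\sigma$. Put $C=N+5$, and let $H$ be large. Constants $\eta>0$ and then $\zeta>0$ will be chosen small.

*Step 1: dilation.* Denote the first $n-1$ supplies by $x$, and put $y=HB-\sum_jx_j$. On the star with supply $HB$ and capacities $Hu$, define

$$F_\lambda(x)=H\,\bar s_\lambda\big((x,y)/H\big).$$

By (M4), $\bar s_\lambda=(1-\lambda)\bar r+\lambda\bar q$, so $F_\lambda$ is affine in $\lambda$. It is M-concave by (M2), since dilating an integral base polytope gives another one.

If $\|x-HX^\sigma\|_\infty\le2H$, the combination in (M4) uses only bases on which $s_\lambda$ is separable. There $F_\lambda$ is a sum of piecewise linear interpolants, one for each coordinate. The interpolant for $y\in[0,H]$ is affine. Hence $F_\lambda$ is separable in $x$ on this region.

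Now split the last sink by writing $y=z_n+t$, where $t=z_{n+1}$, with $0\le z_n\le H-1$ and $0\le t\le1$. This is the new star. By (M5),

$$P_\lambda(x)=F_\lambda(x)-\eta\sum_{j<n}x_j^2$$

is M-concave on it.

*Step 2: sweeps.* Call the points $x=HX^\sigma-ye^{a_\sigma}$, $0\le y\le H$, *sweep $\sigma$*. They are exactly the maximizers of $F_{\lambda_\sigma}$. So, for small $\eta$ and all $\lambda$ in a fixed neighborhood of $\lambda_\sigma$, all maximizers of $P_\lambda$ lie on this sweep.

Let $d_\sigma(\lambda)=s_\lambda(X-e^a+e^n)-s_\lambda(X)$, a nonconstant affine function vanishing at $\lambda_\sigma$. On the sweep, up to a term depending only on $\lambda$,

$$P_\lambda=-\eta\big(y-\tau_\sigma(\lambda)\big)^2,\qquad \tau_\sigma(\lambda)=HX_a+\frac{d_\sigma(\lambda)}{2\eta}. \tag{5}$$

Fix $\eta$ so small that the intervals $\{\lambda:0\le\tau_\sigma(\lambda)\le H\}$ are disjoint, lie in $(0,1)$, and lie in these neighborhoods.

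*Step 3: recognizing the current sweep.* For $\nu\in I_\sigma$, let $\chi_\nu(x)$ be the indicator of the orthant

$$x_a\le HX_a-(\nu+2),\qquad x_j\le HX_j+(\nu+2)\quad(j\ne a). \tag{6}$$

For large $H$ these orthants have three properties.

(O1) In each coordinate, the $N$ thresholds in (6) are distinct. Indeed, they are distinct modulo $H$.

(O2) If a base has $\chi_\nu(x)=1$ with $\nu\in I_\sigma$, then $\|x-HX^\sigma\|_\infty\le2H-1$. Indeed, (6) and $\sum_jx_j\ge HB-H$ give $-H-n(N+2)\le x_j-HX_j\le N+2$.

(O3) If $\|x-(HX^\sigma-ye^{a_\sigma})\|_\infty\le2$ for some $C\le y\le H-C$, then $\chi_\nu(x)=1$ exactly when $\nu\in I_\sigma$.

To verify (O3), note that $x_a\le HX_a-N-3$ and $x_j\le HX_j+2$. So (6) holds for $\nu\in I_\sigma$. Let $\nu$ instead belong to another pair $(X',a')$. If $X'=X$, then $a'\ne a$, and $x_{a'}\ge HX_{a'}-2$ violates (6). If $X'\ne X$, some $j$ has $X_j\ge X'_j+1$. Then $x_j\ge HX_j-(H-C)-2\ge HX_j'+N+3$, which again violates (6).

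Let $L=6\max_\sigma\max_{0\le\lambda\le1}|\tau_\sigma(\lambda)|$, and put $\alpha_\nu=2^{-\sigma}(L-2\tau_\sigma(\lambda))$ for $\nu\in I_\sigma$. Since $L-2\tau_\sigma$ lies between $2L/3$ and $4L/3$,

$$L\ge\alpha_1\ge\alpha_2\ge\dots\ge\alpha_N\ge0\qquad(0\le\lambda\le1). \tag{7}$$

Define

$$G_\lambda(x,t)=t\sum_\nu\alpha_\nu\chi_\nu-\sum_{\mu<\nu}\alpha_\nu\chi_\mu\chi_\nu-L\sum_\nu\chi_\nu .$$

The new objective, which is affine in $\lambda$, is

$$s'_\lambda=P_\lambda(x)+\zeta\big[G_\lambda(x,t)-Lt-z_n(z_n+1)\big]. \tag{8}$$

*Step 4: $G_\lambda$ is M$^\natural$-concave on every unit cube.* Put $p_\nu=1-\chi_\nu$, and regard $G_\lambda$ as a function $\Phi(t,p)$ of binary variables. With $\alpha_{N+1}=0$, it is an affine function minus

$$\sum_\nu\alpha_\nu p_\nu(t+p_1+\dots+p_{\nu-1})=\sum_\nu(\alpha_\nu-\alpha_{\nu+1})\binom{t+p_1+\dots+p_\nu}{2}.$$

By (7) and (M5), $\Phi$ is M$^\natural$-concave. It is also nondecreasing in $p$, because raising $\chi_\nu$ from 0 to 1 changes $G_\lambda$ by at most $\alpha_\nu-L\le0$. For nonnegative integer vectors $b$ we thus have

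$$\Phi(t,\min(b,1))=\max\{\Phi(t,p):p\le b\}.$$

The right side is a sup-convolution of $\Phi$ with the zero function on a box, so it is M$^\natural$-concave in $(t,b)$.

On a cube $x=w+\xi$, $\xi\in\{0,1\}^{n-1}$, each $p_\nu$ is either constant or equal to $\min(\xi(J_\nu),1)$. Here $J_\nu$ is the set of coordinates in which $w$ equals the threshold of $\chi_\nu$. By (O1) the sets $J_\nu$ are disjoint. Fix the constant variables and substitute $b_\nu=\xi(J_\nu)$ for the others. By (M5), $G_\lambda$ is M$^\natural$-concave in $(\xi,t)$.

*Step 5: $s'_\lambda$ is M-concave.* The last two terms in (8) are separable and concave, so it suffices to check (3) for $P_\lambda+\zeta G_\lambda$. All points in (3) are bases, because they lie coordinatewise between the two given bases of a star.

Suppose first that $i=j<n$ or $k=l<n$. The quadratic term makes $P_\lambda$ satisfy (3) with slack at least $2\eta$. This absorbs $\zeta G_\lambda$ for small $\zeta$, uniformly in $\lambda$.

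Otherwise the points in (3) have their $(x,t)$ in one unit cube. If all $\chi_\nu$ vanish at these points, so does $G_\lambda$, and (3) holds because it holds for $P_\lambda$. If some $\chi_\nu$ does not vanish, (O2) and Step 1 show that $P_\lambda$ is separable in $x$ at all these points. It then contributes equally to the three sums in (3). Step 4 gives (3) for $G_\lambda$, with $z_n$ as the slack variable.

*Step 6: counting.* By (O3), on sweep $\sigma$ with $C\le y\le H-C$, we have $G_\lambda=t(L-2\tau_\sigma)$ up to a term depending only on $\lambda$. Moreover, $z_n(z_n+1)=y(y+1)-2yt$. Up to such a term, (5) and (8) give

$$s'_\lambda=-\eta(y-\tau_\sigma)^2+\zeta\big[2t(y-\tau_\sigma)-y(y+1)\big]. \tag{9}$$

Fix an integer $y$ with $C\le y<H-C$, and let $\zeta$ be small.

When $\tau_\sigma=y$, sweep point $y$ is the only $x$ maximizing $P_\lambda$. By (9), the solutions are this point with $t=0$ and with $t=1$. This is a simple breakpoint, with an exchange between sinks $n$ and $n+1$.

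When $y+\frac14\le\tau_\sigma\le y+\frac34$, only sweep points $y$ and $y+1$ can be optimal. By (9), the unique best $t$ is 0 at $y$ and 1 at $y+1$. The first solution wins at $\tau_\sigma=y+\frac14$ and the second at $\tau_\sigma=y+\frac34$. They tie in between. Both have $z_n=y$, so this is a simple breakpoint with an exchange between sinks $a$ and $n+1$.

Both breakpoints are clean. Within $\ell_\infty$-distance 2 of the solution with $t=0$, the $\chi_\nu$ are constant by (O3), and $P_\lambda$ is separable by Step 1. Hence (8) is separable there. Each sweep thus supplies $2(H-2C)$ clean breakpoints, and different sweeps use disjoint multipliers. ∎

**Proof of Theorem 4.** For $n=2$, take $B=1$, $u=(1,1)$, $r=z_1$ and $q=z_2$. Then $\lambda=\frac12$ is a clean breakpoint. Each application of Lemma 4 multiplies the ratio $m/B$ by at least $2-4C/H$, which can be made arbitrarily close to 2. Apply the lemma $n-2$ times. ∎

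The supplies in this construction grow extremely fast with $n$. It does not decide whether the number of breakpoints is polynomial in $n$ when all sink capacities equal one.

## 4. The Lease Investment Model

In the application of Federgruen and Groenevelt, client $i$ files $a_i\le n$ applications on distinct parcels. Parcel $j$ has value $V_j$ and $F_j>0$ outside filers. The two objectives are

$$r(z)=\sum_j\frac{V_jz_j}{z_j+F_j},\qquad q(z)=\sum_j\frac{z_j}{z_j+F_j}.$$

Here $v(A)=\sum_i\min(|A|,a_i)$, so that

$$\kappa(A)=\sum_i\min(a_i,\;n-a_i,\;|A|,\;n-|A|).$$

Both objectives are separable and concave. By Theorem 1, for any values and any numbers of outside filers,

$$K\le(n-1)\sum_i\min(a_i,\,n-a_i). \tag{10}$$

**Proposition 1.** *If each of $m$ clients files one application, there are parcel data for which (10) holds with equality.*

**Proof.** Choose $0<\theta_1<\dots<\theta_n<\pi/2$, and put $V_j=\cot\theta_j$ and $F_j=\lceil M/\sin\theta_j\rceil$. As $M\to\infty$,

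$$Mr(z)\to\sum_jz_j\cos\theta_j,\qquad Mq(z)\to\sum_jz_j\sin\theta_j.$$

When $\lambda/(1-\lambda)=\tan\theta_j$, the limiting problem has the unique solution $me^j$. The same is true for large $M$. The MSA therefore visits $me^1,\dots,me^n$ in turn, which takes at least $(n-1)m$ exchanges. ∎

**Example.** The instance of Federgruen and Groenevelt has $n=10$ and $a=(8,8,6,6,4,4,2,2)$, so $\Delta=24$. The first and sixteenth solutions in their Table II are

$$(0,4,7,2,7,0,6,7,3,4)\quad\text{and}\quad(3,2,5,5,4,5,4,4,4,4).$$

These are joined by $K=15$ exchanges, and $D=12$. Inequality (10) guarantees at most 216 exchanges for this client pool, whatever the parcel data. If every client is replicated $c$ times, the guarantee becomes $216c$. By Theorem 2, the constant 216 cannot be lowered once arbitrary nondecreasing concave returns are allowed on the parcels.
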